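# Worst-case performance of lower bounds for the 2-dimensional vector packing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the 2-Dimensional Vector Packing Problem (2-DVPP), items with two weights each must be distributed among as few bins as possible, subject to a capacity for either weight. Lower bounds come from combinatorial arguments or from the linear programming relaxation of a set covering model. Let $L_C$ be the continuous bound, and let $L_d$ be the optimal value for a maximal item set of which no $d+1$ items fit into one bin. Caprara and Toth placed the worst-case performance ratio of $\max\{L_C,L_d\}$ between $1/3$ and $(d+1)/(2d+3)$. We prove that it is exactly $(d+1)/(2d+3)$ for every $d$, provided the item set is the best of three explicit candidates, and that no choice of the set does better. In particular, Spieksma's bound has ratio exactly $2/5$. We then prove that the asymptotic worst-case ratio of the linear programming bound lies between $10/13$ and $5/6$. This ratio is therefore strictly larger than the asymptotic ratios of the bounds that Caprara and Toth showed it to dominate.

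*Keywords:* Two-dimensional vector packing problem; Lower bounds; Worst-case analysis; Integrality gap

## 1. Introduction

In the Bin Packing Problem (BPP), $n$ weighted items have to be placed in the smallest possible number of bins of equal capacity. The lower bounds for this problem are well understood. Chen and Srivastava [7] analyzed bounds obtained by restricting attention to an item set of which at most $d$ items fit into a bin. The Linear Programming (LP) bound of Gilmore and Gomory [11] differs from the optimum by at most a logarithmic term (Hoberg and Rothvoss [12]). It is thus asymptotically exact, although recent preprints [14,8] show that the difference is unbounded.

In the 2-Dimensional Vector Packing Problem (2-DVPP), items have two weights and bins have two capacities. Spieksma [16] used the continuous bound $L_C$ and the largest number $L_1$ of pairwise incompatible items. Caprara [4] proved that $L_C$ has worst-case performance ratio $1/3$. Caprara and Toth [5] carried the bounds $L_d$ of [7] over to 2-DVPP, and showed in their Theorem 4 that the ratio of $\max\{L_C,L_d\}$ belongs to $[1/3,(d+1)/(2d+3)]$. They also introduced a bound $L_H\ge\max\{L_C,L_1,L_2\}$, and their Theorem 5 states that the LP bound $L_B$ is never smaller than $L_H$. They left open the question of upper bounds on the worst-case ratios of $L_H$ and $L_B$.

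Later theoretical work has concentrated on approximation. Bansal et al. [2] rounded the LP to obtain an asymptotic ratio of $1+\ln 2+\varepsilon$. Bansal, Eliáš and Khan [3] obtained $3/2+\varepsilon$; the analysis of their further ratio $1.406$ has a flaw, described in [13]. Kulik et al. [13] reached $4/3+\varepsilon$ by rounding an LP strengthened with matching constraints. For the original LP they state a factor of $3/2+\varepsilon$, without a full proof. On the negative side, Ray [15], correcting an argument of Woeginger [18], proved that an asymptotic ratio below $600/599$ is NP-hard to achieve. We know of no later work that narrows the interval of [5].

This paper closes that interval and quantifies the dominance of $L_B$. Write $z_{\mathrm{OPT}}$ for the optimal value and $z^*$ for the LP value.

- If $L$ is the maximum of $L_C$ and the values of $L_d$ for three explicit choices of the item set, then $z_{\mathrm{OPT}}\le 2L+\lfloor L/(d+1)\rfloor$ (Theorem 1). The resulting ratio $(d+1)/(2d+3)$ is best possible for every $d$. With an arbitrary choice of the set, the ratio can drop to $1/3$.
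- There are arbitrarily large instances with $z_{\mathrm{OPT}}=\frac65z^*$ (Theorem 2).
- For every $\varepsilon>0$ there is a constant $K_\varepsilon$ such that $z_{\mathrm{OPT}}\le(\frac{13}{10}+\varepsilon)z^*+K_\varepsilon$ for all instances (Theorem 3). This factor is below the $4/3$ of [13] and needs no additional constraints.

We do not determine the exact ratios of $L_H$ and $L_B$.

Throughout, $N$ is the nonempty item set and both capacities equal 1. Item $j$ has weights $w_j,v_j\in[0,1]$, not both zero. We write $w(S):=\sum_{j\in S}w_j$, and likewise for other vectors. A set $S$ is *feasible* if $w(S)\le1$ and $v(S)\le 1$, and $z(S)$ is the least number of bins needed for $S$. For a lower bound $L$, $\mathrm{WCPR}(L)$ is the infimum of $L/z_{\mathrm{OPT}}$ over all instances, and $\mathrm{WCPR}^\infty(L)$ is its lower limit as $z_{\mathrm{OPT}}\to\infty$.

Section 2 recalls the LP relaxation. Section 3 defines and analyzes the combinatorial bounds, and Section 4 analyzes the LP bound. An elementary inequality is verified in the Appendix.

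## 2. Mathematical formulation

Associate a variable $\sigma_C$ with every feasible set $C$. Since subsets of feasible sets are feasible, the LP relaxation of the set covering model can be written with equations:

$$z^*:=\min\Big\{\sum_C\sigma_C:\ \sum_{C\ni j}\sigma_C=1\ \ (j\in N),\ \ \sigma\ge0\Big\}.\tag{1}$$

The LP bound is $L_B:=\lceil z^*\rceil$. Note that $w(N)\le z^*$ and $v(N)\le z^*$.

## 3. Lower bounds

The continuous bound is $L_C:=\max\{\lceil w(N)\rceil,\lceil v(N)\rceil\}$.

For an integer $d\ge1$, call a set *$d$-sparse* if no $d+1$ of its items fit into one bin. Bound $L_d$ equals $z(S)$ for an inclusion maximal $d$-sparse set $S$, so it depends on the choice of $S$. As in [16,5], $L_1$ refers to a 1-sparse set of maximum cardinality unless stated otherwise. For general $d$ we put $k:=d+1$ and use the sets

$$S_w:=\{j:w_j>1/k\},\qquad S_v:=\{j:v_j>1/k\},\qquad S_+:=\{j:w_j+v_j>2/k\}.$$

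All three are $d$-sparse. Extend each in any way to a maximal $d$-sparse set, and let $\bar L_d$ be the largest of the three resulting values of $L_d$.

Bound $L_H$ of [5] considers, for $\alpha,\beta\in[0,1/2]$, the two pairs of sets

$$N_1=\{j:w_j>1-\alpha\text{ and }v_j>1-\beta\},\quad N_2=\{j\notin N_1:w_j\ge\alpha\text{ or }v_j\ge\beta\},\tag{2}$$

$$N_1=\{j:w_j>1-\alpha\text{ or }v_j>1-\beta\},\quad N_2=\{j\notin N_1:w_j\ge\alpha\text{ and }v_j\ge\beta\}.\tag{3}$$

It is the maximum of $z(N_1)+\max\{L_C(N_2),L_1(N_2),L_2(N_2)\}$ over all these pairs, where $L(S)$ denotes bound $L$ for item set $S$.

### 3.1. Computation of the lower bounds

The sets $S_w,S_v,S_+$ are found in $O(n)$ time. Our analysis uses only these sets, so their extension to maximal sets may be skipped. Both $L_1$ and the value $z(S)$ of a 2-sparse set can be computed in $O(n^2)$ time [5]. The guarantees below for $d=1,2$ are therefore attained in $O(n^2)$ time. For $d\ge3$, evaluating $L_d$ is NP-hard [5].

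### 3.2. Theoretical properties of the combinatorial bounds

We treat large and small values of the bound separately. The first lemma starts from the splitting of the items by their larger weight, as in Fernandez de la Vega and Lueker [9]. It then pairs the bins of the two parts and counts the items that remain unpacked.

**Lemma 1.** *If an integer $L$ satisfies $L\ge\max\{k,L_C,z(S_w),z(S_v)\}$, then $z_{\mathrm{OPT}}\le2L+\lfloor L/k\rfloor$.*

**Proof.** Let $N_w:=\{j:w_j\ge v_j\}$ and $N_v:=N\setminus N_w$. Pack $N_w\cap S_w$ into bins $P_1,\dots,P_L$ and $N_v\cap S_v$ into bins $Q_1,\dots,Q_L$, some of which may be empty. Every other item has both weights at most $1/k$, so any $k$ of them fit into one bin.

Add these other items in two phases. In the first phase, put items of $N_w$ into bins $P_i$, and items of $N_v$ into bins $Q_i$, for as long as this is possible. In the second, put items into any of the $2L$ bins for as long as this is possible. From now on $P_i$ and $Q_i$ denote the final contents.

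Let $R$ be the set of unpacked items, which we may assume nonempty, and put $R_w:=R\cap N_w$ and $R_v:=R\cap N_v$. An infeasible subset of $N_w$ violates the first capacity, and an infeasible subset of $N_v$ violates the second. Since loads only grow after the first phase, for all $i$ we have

$$w_j>1-w(P_i)\quad(j\in R_w),\qquad v_j>1-v(Q_i)\quad(j\in R_v).\tag{4}$$

Define

$$a_i:=1-w(P_i)-w(Q_i),\qquad b_i:=1-v(P_i)-v(Q_i),\tag{5}$$

and let $I:=\{i:a_i\ge0\}$, $J:=\{i:b_i\ge0\}$ and $r:=|I\cap J|$. As $L\ge L_C$, we have $\sum_i a_i\ge w(R)$ and $\sum_i b_i\ge v(R)$.

Suppose that $\emptyset\neq R'\subseteq R$ and that $s:=\min_{j\in R'}w_j$ exceeds $1-w(P_i)$ for all $i$. Then $s>0$ and $s>a_i$ for all $i$. Hence $I\ne\emptyset$ and

$$|R'|\,s\le\sum_{i\in I}a_i<|I|\,s,\qquad\text{so that}\qquad |R'|\le|I|-1.\tag{6}$$

The symmetric statement holds for $v$, the bins $Q_i$ and $J$. By (4), $|R_w|\le|I|$ and $|R_v|\le|J|$, and at least one of these inequalities is strict. Thus $|R|\le L+r-1$.

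*Case 1: $r\ge1$.* Merge $P_i$ and $Q_i$ for every $i\in I\cap J$, and pack $R$ with $k$ items per bin. The number of bins is at most

$$2L-r+\lceil(L+r-1)/k\rceil\le2L-1+\lceil L/k\rceil\le2L+\lfloor L/k\rfloor.$$

In the other cases $r=0$, so $|I|+|J|\le L$. It suffices to show that $\lceil|R|/k\rceil\le\lfloor L/k\rfloor$.

*Case 2: $r=0$, and $w_j+w(Q_h)>1$ for some $j\in R_w$ and some $h$.* Let $s$ be the least first weight in $R_w$. Since $s\le 1/k$ and $w_j\le1/k$,

$$a_h<s-(1-1/k)\le(2-k)s\le0.$$

Therefore $h\notin I$, and

$$|R_w|\,s\le a_h+\sum_{i\in I}a_i<(|I|+2-k)s.$$

This gives $|R|\le|I|+1-k+|J|\le L+1-k$, and $\lceil(L+1-k)/k\rceil=\lfloor L/k\rfloor$. The case in which $v_j+v(P_h)>1$ for some $j\in R_v$ is symmetric.

*Case 3: $r=0$, and neither situation of Case 2 occurs.* No item of $R$ fits into any of the $2L$ bins. Hence every $j\in R$ satisfies both inequalities in (4) for all $i$. Applying (6) and its counterpart with $R'=R$ gives $|R|\le\min\{|I|,|J|\}\le L/2$. Finally, $\lceil L/(2k)\rceil\le\lfloor L/k\rfloor$ because $L\ge k$. □

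For $L<k$ we need a packing result for small items. Its proof is a rounding argument of a kind familiar from discrepancy theory.

**Lemma 2.** *Let $0<\tau\le1$ and let $l\ge1$ be an integer. Suppose that $w_j+v_j\le\tau$ for all $j\in T$, and that $w(T),v(T)\le\mu:=1+(l-1)(1-\tau)$. Then $z(T)\le l$.*

**Proof.** We use induction on $l$, the case $l=1$ being immediate. Put $\rho:=(1-\tau/2)/\mu$, and take a vertex of the nonempty polytope

$$\Big\{\xi\in[0,1]^T:\ \sum_j w_j\xi_j=\rho\,w(T),\ \sum_j v_j\xi_j=\rho\,v(T)\Big\}.$$

It has at most two fractional components. Call them $\alpha,\beta$, and let $a,b\in\mathbb R^2$ be the weight vectors of the corresponding items, using zero vectors if there are fewer than two.

We claim that $\alpha$ and $\beta$ can be rounded so that each sum changes by at most $\tau/2$. By complementing both variables if necessary, assume $\alpha+\beta\le1$. Then $p:=\alpha a+\beta b$ satisfies $p_1+p_2\le\tau$. If $p_1,p_2\le\tau/2$, round both variables to 0. Otherwise, by symmetry, assume $p_1>\tau/2$ and $a_1\ge b_1$. Then $\tau/2<p_1\le a_1\le\tau$ and $0\le p_2,a_2<\tau/2$, so we may round $(\alpha,\beta)$ to $(1,0)$.

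The rounded vector defines a set $F\subseteq T$ with

$$w(F)\le\rho\mu+\tau/2=1,\qquad w(T\setminus F)\le(1-\rho)\mu+\tau/2=\mu-(1-\tau),$$

and the same holds for $v$. Pack $F$ into one bin and apply the induction hypothesis to $T\setminus F$. □

**Lemma 3.** *Let $L$ be an integer with $\max\{L_C,z(S_w),z(S_v)\}\le L<k$. If $L\le3$ or $z(S_+)\le L$, then $z_{\mathrm{OPT}}\le2L$.*

**Proof.** Suppose $z_{\mathrm{OPT}}>2L$. Choose $N'\supseteq S_w\cup S_v$ maximal subject to $z(N')\le2L$, and choose $t\in N\setminus N'$. Then $w_t,v_t\le1/k$. Call a bin *$w$-full* if its first load exceeds $1-w_t$, and *$v$-full* if its second load exceeds $1-v_t$.

Consider any packing of $N'$ into $2L$ bins. Item $t$ fits into none of them, so each is $w$-full or $v$-full. At most $L$ bins are $w$-full, because $(L+1)(1-1/k)\ge L\ge w(N)$. Likewise, at most $L$ are $v$-full. Hence there are exactly $L$ $w$-full bins $P_1,\dots,P_L$ and $L$ other, $v$-full, bins $Q_1,\dots,Q_L$. In particular $w_t,v_t>0$. Moreover,

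$$\sum_iw(Q_i)\le L-w_t-\sum_iw(P_i)<(L-1)w_t\le1-2/k.\tag{7}$$

Define $a_i,b_i$ by (5). Every $b_i$ is smaller than $v_t$, whereas $\sum_ib_i\ge v_t$. So at least two of the $b_i$ are positive, and similarly at least two of the $a_i$. No index has both $a_i>0$ and $b_i>0$, since merging $P_i$ and $Q_i$ would free a bin for $t$. Thus $L\ge4$, and by hypothesis $z(S_+)\le L$.

Fix $i$ with $b_i>0$, and move the items of $P_i\setminus S_+$ to $Q_i$ one at a time. A move respects the second capacity because $b_i>0$. It respects the first by (7), as the item has first weight at most $2/k$. After the move we again have a packing of $N'$ into $2L$ bins, in which $Q_1,\dots,Q_L$ are $v$-full. The other bins are therefore still $w$-full, and (7) still holds. When all moves have been made, we find that $w(P_i\cap S_+)>1-1/k$.

There are two such indices, so $w(S_+)>2-2/k$. By symmetry, $v(S_+)>2-2/k$. Both total weights of $T:=N\setminus S_+$ are then smaller than

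$$L-2+2/k\le1+(L-1)(1-2/k),$$

where we used $L\le k$. Lemma 2 with $\tau=2/k$ yields $z(T)\le L$. Hence $z_{\mathrm{OPT}}\le z(S_+)+z(T)\le2L$, a contradiction. □

The two ranges together give our first result.

**Theorem 1.** *For every integer $d\ge1$ and every 2-DVPP instance, the value $L:=\max\{L_C,z(S_w),z(S_v),z(S_+)\}$ satisfies*

$$z_{\mathrm{OPT}}\le2L+\Big\lfloor\frac{L}{d+1}\Big\rfloor.$$

*For $d\le3$, the term $z(S_+)$ may be omitted from the definition of $L$.*

**Proof.** Apply Lemma 1 if $L\ge d+1$, and Lemma 3 otherwise. □

**Corollary 1.** *For every integer $d\ge1$,*

$$\mathrm{WCPR}(\max\{L_C,\bar L_d\})=\mathrm{WCPR}^\infty(\max\{L_C,\bar L_d\})=\frac{d+1}{2d+3}.$$

*The same holds if $\bar L_d$ is replaced by the maximum of $z(S)$ over all $d$-sparse sets $S$.*

**Proof.** Theorem 1 gives the lower estimate. For the upper one we take the instances of [5, Theorem 4], with slightly different multiplicities. Given $L\ge2$ and a sufficiently small $\eta>0$, take $L-1$ items $(0,1-\eta)$ and $(d+2)L-1$ items $(1/(d+2)+\eta,\,2\eta)$. Then $L_C=L$.

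An item of the first kind shares a bin with no other item. A bin holds $d+1$ items of the second kind, but no more. A $d$-sparse set $S$ thus contains at most $d$ items of the second kind, and $z(S)\le L$. On the other hand,

$$z_{\mathrm{OPT}}=L-1+\Big\lceil\frac{(d+2)L-1}{d+1}\Big\rceil=2L+\Big\lfloor\frac{L-2}{d+1}\Big\rfloor.$$

Now let $L\to\infty$. □

These instances attain equality in Theorem 1 whenever $L\not\equiv0,1\pmod{d+1}$.

Some rule for choosing $S$ is indispensable. For small $\eta$, take $2s$ items $(1/2+\eta,3\eta)$, $s$ items $(0,1-2\eta)$ and $d$ items $(0,\eta/d)$. The first $3s$ items are pairwise incompatible, and $L_C=s+1$. The last $d$ items form a maximal $d$-sparse set, for which $L_d=1$. So the lower end $1/3$ of the interval in [5] is the ratio under the worst choice of $S$, and the upper end is the ratio under the best choice.

**Corollary 2.** $\mathrm{WCPR}(\max\{L_C,L_1\})=2/5$, $\ \mathrm{WCPR}(\max\{L_C,L_1,\bar L_2\})=3/7$, *and* $\mathrm{WCPR}(L_H)\ge3/7$.

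**Proof.** The two equalities follow from Corollary 1, since 1-sparse sets are also 2-sparse.

For the last claim take $d=2$. If $S_w\neq\emptyset$, use (3) with $\beta=0$ and $\alpha=\min\{1/2,\min_{j\in S_w}w_j\}$. Then $N_1\cup N_2=S_w$. The set $N_2$ is 2-sparse, so $L_2(N_2)=z(N_2)$, whatever rule selects the maximal set. Hence $L_H\ge z(N_1)+z(N_2)\ge z(S_w)$. Symmetrically $L_H\ge z(S_v)$, and $\alpha=\beta=0$ gives $L_H\ge L_C$. Now apply the last sentence of Theorem 1. □

## 4. Theoretical properties of the linear programming bound

### 4.1. A class of bad instances

We first show that, in contrast with BPP, $L_B$ is not asymptotically exact. As in the reductions of [18,15], the two weights of an item have a constant sum, so that feasibility of a full bin becomes an equation.

**Theorem 2.** *For every integer $s\ge4$ there is an instance with $5s$ items, no four of which fit into one bin, such that $z^*=5s/3$ and $z_{\mathrm{OPT}}=2s$.*

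**Proof.** Take indices modulo $s$, and let $e_0,\dots,e_{s-1}$ be the unit vectors of $\mathbb Z^s$. Put $T_g:=\{g,g+1,g+2\}$ and $\chi_g:=\sum_{i\in T_g}e_i$. The vectors $\chi_g$ are distinct because $s\ge4$. Introduce items with the following labels:

$$A_i:\ 3e_i,\qquad B_g:\ -\chi_g,\qquad C_{g,i}:\ \chi_g-3e_i\quad(i\in T_g).$$

An item with label $u$ has weights $(1/3+\xi,\,1/3-\xi)$, where $\xi:=\eta\sum_{i=0}^{s-1}u_i10^i$. We choose $\eta>0$ so small that $|\xi|<1/12$ for all items.

Any two items fit together, and no four do. Three items fit if and only if their values $\xi$ add up to zero. The entries of a sum of three labels have absolute value at most 9, so this happens if and only if the labels add up to zero.

The three kinds of label have entry sums $3$, $-3$ and $0$. A feasible triple therefore consists of one item of each kind, or of three $C$-items.

- For $\{A_m,B_g,C_{h,i}\}$, reduction modulo 3 gives $\chi_g=\chi_h$. So $g=h$, and then $m=i$.
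- For three $C$-items with first indices $f,g,h$, we get $\chi_f+\chi_g+\chi_h\equiv0\pmod3$. So $f=g=h$.

The feasible triples are thus, for each $g$, the three sets $\{A_i,B_g,C_{g,i}\}$ with $i\in T_g$, and the set $\{C_{g,i}:i\in T_g\}$. Give value $1/3$ to the former and $2/3$ to the latter. This solves the equations of (1) at cost $5s/3$, which is optimal since no feasible set has more than three items.

The four triples associated with one index $g$ intersect pairwise. A packing therefore has at most $s$ bins with three items, and $5s\le2z_{\mathrm{OPT}}+s$. The bins $\{A_g,B_g\}$ and $\{C_{g,i}:i\in T_g\}$ show that $2s$ bins suffice. □

In these instances $N$ is 3-sparse, so $L_3=\frac65z^*$. The dominance of $L_B$ over $L_1$ and $L_2$ therefore does not extend to $L_3$, even asymptotically.

### 4.2. Rounding the relaxation

Following [3,13], we distinguish the bins whose large items nearly exhaust both capacities from those with room in one dimension, and we give separate treatment to bins with two large items. The gain over [13] comes from the next two lemmas.

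The first lemma removes the need for matching constraints. It is a fractional version of the exchange argument in [5, Lemma 2]. Call an unordered pair $ij$ *admissible* if $w_i+w_j\le1$ and $v_i+v_j\le1$. We allow $i=j$, in which case the pair is a *loop*. Given values on the pairs, the *degree* of an item is the total value of the pairs containing it, with its loop counted twice.

**Lemma 4.** *For any nonnegative values on the admissible pairs, there are nonnegative values with the same degrees for which the non-loop pairs of positive value form a forest.*

**Proof.** Number the items so that $w_1\ge w_2\ge\cdots$. Order the admissible pairs $ij$, $i\le j$, by increasing $i$, and for equal $i$ by nonincreasing $v_j$. Among the nonnegative vectors with the given degrees, take the lexicographically largest.

Suppose its support contains a cycle of length at least three. Let $i$ be the smallest item on the cycle, and let $ij$ and $ih$ be its two pairs on the cycle, with $ij$ preceding $ih$. Let $jl$ be the other pair of the cycle at $j$, where possibly $l=h$. Then

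$$w_h+w_l\le w_h+w_i\le1,\qquad v_h+v_l\le v_j+v_l\le1,$$

so $hl$ is admissible. Decrease the values of $ih$ and $jl$ by a small amount, and increase those of $ij$ and $hl$ by the same amount. The degrees are unchanged. Since $ij$ precedes the other three pairs, the vector has increased lexicographically, a contradiction. □

From now on $D\ge2$ is an integer and $\delta:=1/D$.

The second lemma uses the exponential clocks of Anegg et al. [1]. It also uses the fact that the positive components of a basic fractional matching are large on average, see [1,10]. Giving up a small fraction of a matching in exchange for concentration is an idea found in [6].

**Lemma 5.** *Let $E$ be a family of item sets, called edges, each of cardinality at least two, such that the edges of cardinality two form a forest. Let $x\in\mathbb R^E_{\ge0}$ satisfy $\sum_{e\ni j}x_e\le1$ for all $j$. Let $E$ be partitioned into $\kappa$ classes, all edges of class $\pi$ having the same cardinality $h_\pi$. Then there is a family $M\subseteq E$ of disjoint edges such that the numbers $m_\pi:=|M\cap\pi|$ satisfy $m_\pi\le x(\pi)$ and*

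$$\sum_\pi\frac{x(\pi)-m_\pi}{h_\pi-1}\le\Big(\frac3{10}+2\delta\Big)x(E)+K,\tag{8}$$

*where $K$ depends only on $\delta$ and $\kappa$.*

**Proof.** A class with $h_\pi\ge5$ contributes at most $x(\pi)/4$ even if $m_\pi=0$. We may therefore assume that all edges have cardinality at most four.

Consider the polytope defined by nonnegativity, the constraints $\sum_{e\ni j}x_e\le1$, and the $\kappa$ equations fixing the totals $x(\pi)$. Replace $x$ by a vertex of this polytope, and delete the edges of value zero. The number of remaining edges is at most $\kappa$ plus the number of items whose constraint is tight. The latter number is at most $\sum_e|e|x_e$, so

$$\sum_{e\in E}(1-|e|x_e)\le\kappa.\tag{9}$$

Let $E_2$ be the set of edges of cardinality two, which we call pairs. Let $p_j$ be the total value of the pairs containing $j$. We construct a random family $M'$ of disjoint edges.

*Pairs.* Root the trees of the forest, and classify the pairs by the depth of their lower endpoint modulo $D$. Discard the residue class of least value, which has value at most $\delta x(E)$. Every downward path of retained pairs then has fewer than $D$ pairs.

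Let $c_j$ be the value of the retained pair joining $j$ to its parent, or 0 if there is none. Independently, each item $j$ points to at most one retained pair joining it to a child, choosing $f$ with probability $x_f/(1-c_j)$. Working from the roots downwards, select the pair to which $j$ points unless the pair joining $j$ to its parent has been selected. The selected pairs are disjoint. By induction on the depth, each retained pair $f$ is selected with probability $x_f$. Put $q_f:=x_f$ for retained pairs and $q_f:=0$ for discarded ones.

*Larger edges.* Give each $e\notin E_2$ an independent exponential variable of rate $x_e$. Call $e$ a *winner* if its variable is smaller than those of all other edges outside $E_2$ that meet it. Winners are disjoint. Let $M'$ consist of the selected pairs and the winners that meet no selected pair.

Consider $e\notin E_2$, and put $h:=|e|$ and $P_e:=\sum_{j\in e}p_j$. The edges outside $E_2$ that meet $e$, including $e$ itself, have total value at most

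$$x_e+\sum_{j\in e}(1-p_j-x_e)=h-P_e-(h-1)x_e.$$

The probability that $e$ wins is $x_e$ divided by that total value. Independently, $e$ meets no selected pair with probability at least $1-P_e$. Hence $e\in M'$ with probability at least

$$q_e:=\frac{x_e\max\{0,1-P_e\}}{h-P_e-(h-1)x_e}\le x_e.$$

*Expected loss.* Put $\theta_e:=P_e/(h-P_e)$. The Appendix shows that

$$\frac{x_e-q_e}{h-1}\le\frac3{10}x_e+\frac{1-hx_e}{140}+\frac{h\theta_ex_e}{7}.\tag{10}$$

Every $j\in e$ has $p_j<1$, and convexity of $p/(1-p)$ gives $h\theta_e\le\sum_{j\in e}p_j/(1-p_j)$. The edges outside $E_2$ that contain $j$ have total value at most $1-p_j$. Therefore

$$\sum_{e\notin E_2}\frac{|e|\theta_ex_e}{7}\le\frac17\sum_jp_j=\frac27x(E_2)\le\sum_{f\in E_2}\Big(\frac3{10}x_f+\frac{1-2x_f}{140}\Big),$$

where the last step uses $\frac3{10}-\frac2{140}=\frac27$. Summing (10), adding the discarded pairs and using (9), we obtain

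$$\sum_{e\in E}\frac{x_e-q_e}{|e|-1}\le\Big(\frac3{10}+\delta\Big)x(E)+\frac{\kappa}{140}.\tag{11}$$

*Class totals.* By (9), $M'$ depends on at most $|E|\le\kappa+4x(E)$ nonconstant independent variables.

Changing one pointer alters the selected pairs only along two downward paths. Each endpoint of an altered pair belongs to at most one winner, so at most $6D$ edges enter or leave $M'$. Changing the exponential variable of $e$ affects only edges that meet $e$. At most four of these are winners before the change and at most four after it, so at most $8\le6D$ edges enter or leave $M'$.

By the Efron–Stein inequality [17], a function of $\nu$ independent variables that changes by at most $c$ when one variable is changed has variance at most $\nu c^2/2$. Thus $m'_\pi:=|M'\cap\pi|$ has variance at most $V:=18D^2(\kappa+4x(E))$.

Obtain $M$ from $M'$ by keeping $m_\pi:=\min\{m'_\pi,\lfloor x(\pi)\rfloor\}$ edges of each class. Since $q(\pi)\le\mathbb E m'_\pi$ and $q(\pi)\le x(\pi)$,

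$$m_\pi\ge q(\pi)-1-|m'_\pi-\mathbb E m'_\pi|.$$

The expectation of the left-hand side of (8) therefore exceeds the right-hand side of (11) by at most $\kappa(1+\sqrt V)$. This is at most $\delta x(E)$ plus a constant depending on $\delta$ and $\kappa$. Some outcome then satisfies (8). □

We can now bound the gap of the relaxation.

**Theorem 3.** *For every $\varepsilon>0$ there is a constant $K_\varepsilon$ such that every 2-DVPP instance satisfies*

$$z_{\mathrm{OPT}}\le\Big(\frac{13}{10}+\varepsilon\Big)z^*+K_\varepsilon.$$

**Proof.** The symbol $K$ denotes quantities bounded in terms of $\delta$ alone, and the constants in $O(\cdot)$ are absolute. Let $\sigma$ be an optimal solution of (1).

Call an item *large* if one of its weights exceeds $\delta$, and *small* otherwise. There are at most $2z^*/\delta$ large items. The *core* $C^\circ$ of a feasible set $C$ is the set of its large items, so $|C^\circ|<2/\delta$. Call $C$ *loose* if $w(C^\circ)\le1-\delta$ or $v(C^\circ)\le1-\delta$, and *tight* otherwise. Deleting one item from a feasible set of large items always leaves a loose set.

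An item with both weights above $1-\delta$ is the entire core of every feasible set containing it. Give each of these items, say $n_0$ in number, its own bin. Let $U$ be the set of the other large items.

*Step 1: tight cores.* For each $e\subseteq U$ with $|e|\ge2$, let $x_e$ be the total $\sigma$-value of the tight sets with core $e$. Replace the values of the sets of cardinality two according to Lemma 4. Let $\lambda_j$ be the resulting value of the loop at $j$, and let $E$ consist of the sets of cardinality at least two that now have $x_e>0$. All members of $E$ are feasible. Since the degrees, and hence the total value, have been preserved,

$$z^*=n_0+\sum_{C\text{ loose}}\sigma_C+x(E)+\lambda(U),\tag{12}$$

$$\sum_{C\ni j,\ C\text{ loose}}\sigma_C+\sum_{e\ni j}x_e+2\lambda_j=1\qquad(j\in U).\tag{13}$$

*Step 2: types.* Put two items of $U$ in the same *cell* if their weights agree after being rounded up to multiples of $\delta^3/2$. There are at most $c:=(2/\delta^3+1)^2$ cells.

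Let $g:=\lceil\delta z^*/c\rceil$. Order each cell by nondecreasing $w$, and cut this order into consecutive *$w$-blocks* of $g$ items, the last possibly shorter. Define *$v$-blocks* in the same way. The *type* of an item consists of its cell, its $w$-block and its $v$-block. A cell has at most $2c/\delta^2+1$ blocks of either sort, so there are at most $K$ types.

The *pattern* of a feasible subset of $U$ is the multiset of the types of its items. There are at most $K$ patterns.

*Step 3: bins taken from $E$.* Partition $E$ into classes by pattern, apply Lemma 5, and use one bin for each edge of $M$.

Define values $y_C$ on the loose sets as follows. Start from $y_C:=\sigma_C$. Then, for each class $\pi$, each $e\in\pi$ and each $j\in e$, increase $y_{e\setminus\{j\}}$ by

$$\Big(1-\frac{m_\pi}{x(\pi)}\Big)\frac{x_e}{h_\pi-1}\ge0.$$

Let $Y:=\sum_Cy_C$, and note that $Y\le2z^*$. By (12) and (8),

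$$n_0+|M|+Y+\lambda(U)=z^*+\sum_\pi\frac{x(\pi)-m_\pi}{h_\pi-1}\le\Big(\frac{13}{10}+2\delta\Big)z^*+K.\tag{14}$$

Identify a type $\tau$ with the set of its items. All edges of a class contain the same number of items of $\tau$, and each item of $e$ lies in $|e|-1$ of the sets $e\setminus\{j\}$. Summing (13) over $\tau$ therefore shows that the number of items of $\tau$ not covered by $M$ equals

$$\sum_Cy_C|C\cap\tau|+2\lambda(\tau).\tag{15}$$

*Step 4: the other large items.* Say that a loose set $C$ is of the *first kind* if $w(C^\circ)\le1-\delta$, and of the *second kind* otherwise. Group the loose sets by their kind and the pattern of their core. For each group $\Gamma$, open $\lceil y(\Gamma)\rceil$ bins. Each has one slot, of the corresponding type, for every member of the pattern.

For each type $\tau$, also open $\lceil\lambda(\tau)\rceil$ bins with two slots of type $\tau$. If $\lambda(\tau)>0$, some item of $\tau$ has both weights at most $1/2$. Then so do all items of $\tau$, because $1/2$ is a multiple of $\delta^3/2$. These two-slot bins are therefore feasible.

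We have opened at most $Y+\lambda(U)+K$ bins. By (15), the items of $U$ not covered by $M$ can be assigned to distinct slots of their own types.

We make the bins of the groups feasible by the shifting technique of [9]. In each cell, list the items assigned to bins of the first kind in the $v$-order of Step 2. Move every item to the slot of the item $g$ places later in this list. The at most $g$ items without such a successor get their own bins. Treat the second kind in the same way, using the $w$-order. This takes at most $2cg\le2\delta z^*+K$ further bins.

An item that now occupies a first-kind slot of type $\tau$ comes from the same cell as $\tau$ and from an earlier $v$-block. Compared with any item of $\tau$, its second weight is no larger, and its first weight is larger by at most $\delta^3/2$. Hence the contents $F$ of a bin of a first-kind group $\Gamma$ satisfy, for every $C\in\Gamma$,

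$$w(F)\le w(C^\circ)+\delta^2,\qquad v(F)\le v(C^\circ).$$

Since $\delta^2\le\delta(1-w(C^\circ))$ and $C$ is feasible, it follows that

$$1-w(F)\ge(1-\delta)\,w(C\setminus C^\circ),\qquad1-v(F)\ge(1-\delta)\,v(C\setminus C^\circ).\tag{16}$$

By symmetry, (16) also holds for groups of the second kind. In particular, all bins are feasible.

*Step 5: small items.* To each bin of group $\Gamma$, assign the fraction

$$\frac{1-\delta}{\lceil y(\Gamma)\rceil}\sum_{C\in\Gamma,\ C\ni j}y_C$$

of each small item $j$. By (16), the capacities are respected.

The sets whose values were increased in Step 3 contain no small items. The small items of a tight set have total weight less than $\delta$ in each dimension. The unassigned fractions therefore have total first weight

$$\delta\sum_{C\text{ loose}}\sigma_C\,w(C\setminus C^\circ)+\sum_{C\text{ tight}}\sigma_C\,w(C\setminus C^\circ)\le\delta z^*,$$

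and the same bound holds for the second weight. Spread these fractions evenly over $\lceil\delta z^*\rceil$ new bins.

We now have a feasible fractional assignment of all small items to $B\le3z^*+K$ bins. The polytope of such assignments is defined by nonnegativity, one equation per item and $2B$ capacity constraints. At a vertex, at most $2B$ items are split between bins. Remove them and pack them $D$ to a bin, using $\lceil2\delta B\rceil$ more bins.

Together with (14), this gives $z_{\mathrm{OPT}}\le(13/10+O(\delta))z^*+K$. Choosing $\delta$ small enough completes the proof. □

**Corollary 3.**

$$\mathrm{WCPR}^\infty(L_H)\le\frac34<\frac{10}{13}\le\mathrm{WCPR}^\infty(L_B)\le\frac56.$$

**Proof.** The estimates for $L_B$ follow from Theorems 2 and 3. For $L_H$, take $12s$ items $(1/4+\eta,0)$ with $\eta>0$ sufficiently small. Then $z_{\mathrm{OPT}}=4s$, $L_C=3s+1$ and $L_1=L_2=1$. In (2) and (3), $N_1$ is always empty and $N_2$ is empty or equal to $N$. Hence $L_H=3s+1$. □

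## Appendix A

We verify (10), dropping the subscript $e$. Recall that $0<x\le1$, $h\in\{3,4\}$ and $h-P-(h-1)x>0$. Note also that $1/(h-P)=(1+\theta)/h$.

If $h=4$, then $q\ge x(1-P)/(4-P)$, so $(x-q)/3\le x(1+\theta)/4$. The right-hand side of (10) equals $\frac{38}{140}x+\frac1{140}+\frac47\theta x$, which is larger.

If $h=3$, the right-hand side of (10) is

$$\Phi(\theta):=\frac{39x+1}{140}+\frac37\theta x,$$

and $x\le1$ gives $\Phi(1/2)\ge x/2$. For $P\ge1$ we have $q=0$ and $\theta\ge1/2$, so (10) holds.

For $P<1$ we have $0\le\theta<1/2$ and $(1-P)/(3-P)=(1-2\theta)/3$. Since $3-P-2x\le3$,

$$\frac{x-q}2=\frac{x(1-x)}{3-P-2x}=\frac{x}{3-P}-\frac{x^2(1-P)}{(3-P)(3-P-2x)}\le\frac{x(1+\theta)}3-\frac{x^2(1-2\theta)}9.$$

Both the last expression and $\Phi$ are affine in $\theta$, so it suffices to compare them at $\theta=1/2$ and $\theta=0$. At $\theta=1/2$ the last expression equals $x/2\le\Phi(1/2)$. At $\theta=0$ the required inequality is equivalent to $140x^2-69x+9\ge0$, which holds because $69^2=4761<5040=4\cdot140\cdot9$.
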